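# The Memory of Frugal Splitting Methods for Composite Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel proximal method of Pesquet and Pustelnik finds a zero of $\sum_{i=1}^m L_i^\top A_iL_i$, where $A_i$ is maximally monotone and $L_i$ is an $N_i\times d$ matrix. Without inertia, it stores $N=\sum_iN_i$ variables. When every $L_i$ is the identity, evaluating the resolvents sequentially is known to save $d$ of them. We determine when this saving survives the presence of injective linear operators. We consider methods with constant real coefficients which evaluate each resolvent once per iteration, may perform arbitrary linear algebra, and converge on every solvable monotone problem, whatever the number of channels of the variables. For $3\le s\le m$, the least possible memory $N-d$ is attainable in $s$ sequential rounds, for all injective matrices of condition number at most $\kappa$, if and only if $\kappa<\cot\frac{\pi}{2s}$. For $m\ge3$ and $d\ge m-1$, we also exhibit invertible diagonal matrices for which the least memory is exactly $N-(m-1)$. In the worst case, no method of this class therefore saves more than $m-1$ variables, however large $d$ is.

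**Keywords:** Monotone operators, parallel algorithms, minimal lifting, lower bounds, matrix completion.

**Mathematical Subject Classifications:** 47H05, 65K10, 68W10, 15A83.

## 1 Introduction

Splitting methods handle a sum of operators by attaching auxiliary variables to its terms. In imaging, these variables can be much larger than the unknown, and it is natural to ask how many of them are needed. We study this question for the problem

$$\text{find } y \text{ such that }\quad 0\in\sum_{i=1}^m L_i^\top A_i(L_iy),\tag{1.1}$$

where $L_i\in\mathbb R^{N_i\times d}$ and $A_i$ is maximally monotone.

Pesquet and Pustelnik [11] solve (1.1) by an algorithm, now called PPXA+, which contains those of [6, 14]. An iteration evaluates the $m$ resolvents in parallel and solves one least-squares problem. Without inertia, the state consists of $N=N_1+\cdots+N_m$ variables. Convergence holds however badly the matrices $L_i$ are conditioned.

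Less memory suffices when all the $L_i$ are the identity. Ryu [12] for $m=3$, and Malitsky and Tam [8] in general, showed that $m-1$ copies of the unknown, that is, $N-d$ variables, are necessary and sufficient. Larger families of such methods are described in [3, 5, 9, 15]. Aragón-Artacho, Boţ and Torregrosa-Belén [1] reach $N-d$ for composite problems in which at least two of the $L_i$ are the identity (see also [16]). The lower bounds on the memory in [1, 8, 9, 12] come from the requirement that fixed points encode solutions. For invertible $L_i$, this requirement cannot give more than $N-d$ (Remark 3.3).

We show that convergence imposes much stronger restrictions. For the class of methods defined in Section 2, our main results are the following.

- For injective matrices, memory $N-d$ is attainable if and only if a matrix version of the polygon inequality holds (Proposition 4.2 and Lemma 4.4).
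- Suppose that the resolvents are evaluated in $s$ successive parallel rounds, with $3\le s\le m$. Memory $N-d$ is attainable for all injective matrices of condition number at most $\kappa$ if and only if $\kappa<\cot\frac\pi{2s}$. For large $\kappa$, about $\pi\kappa/2$ rounds are thus needed. If the matrices $L_i^\top L_i$ commute, the exact condition is $\kappa<s-1$ (Proposition 5.2).
- For $m\ge3$ and $d\ge m-1$, there are invertible diagonal matrices for which the least memory, over all step sizes and all orders of evaluation, is exactly $N-(m-1)$ (Proposition 6.2).

The lower bounds are obtained by running a method on complex linear monotone operators. Ryu [12] already used plane rotations to rule out variants of the Douglas-Rachford algorithm, and testing against complex block-diagonal matrices is standard in robust control [10]. Here, this test is turned into a bound on the memory by following the argument of a determinant.

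Section 2 fixes the notation and the class of methods. Section 3 proves a general lower bound. Section 4 gives a sequential extension of PPXA+ and characterizes when memory $N-d$ is attainable. The conditioning thresholds are computed in Section 5, and the worst-case example is given in Section 6. Section 7 relates the results to existing algorithms.

## 2 Notation

Variables take their values in a finite-dimensional real Hilbert space $\mathcal X$, the *channel space*. For instance, $\mathcal X=\mathbb C$ for complex images and $\mathcal X=\mathbb R^3$ for color images. A real $p\times q$ matrix acts from $\mathcal X^q$ to $\mathcal X^p$ in the usual way, and a subspace of $\mathbb R^p$ is identified with its tensor product with $\mathcal X$. In (1.1), $y\in\mathcal X^d$ and $A_i$ acts on $\mathcal X^{N_i}$. We set $A=A_1\times\cdots\times A_m$ and $J_{A_i}=(\mathrm{Id}+A_i)^{-1}$. The imaginary unit is $\imath$, and $\dagger$ denotes the pseudoinverse.

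Throughout, $m\ge2$, no $L_i$ is zero, and at least one $L_i$ is injective. Stacking the $L_i$ gives an injective matrix $L\in\mathbb R^{N\times d}$, whose range is denoted by $D$. Thus $y$ solves (1.1) if and only if $A(Ly)$ meets $D^\perp$. The condition number of an injective matrix is the ratio of its largest to its smallest singular value.

Let $(I_1,\dots,I_s)$ be an ordered partition of $\{1,\dots,m\}$ into nonempty sets, called *rounds*, and let $\omega_1,\dots,\omega_m$ be positive *weights*. A block matrix $K\in\mathbb R^{N\times N}$ is *triangular* if $K_{ii}=\omega_i\mathrm{Id}$ and if, for $i\neq j$, $K_{ij}=0$ unless $j$ lies in an earlier round than $i$. Its diagonal part is denoted by $\Omega$. The vector $x=(K+A)^{-1}v$ depends continuously on $v$ and is computed round by round from

$$x_i=J_{A_i/\omega_i}\Big(\omega_i^{-1}\big(v_i-\textstyle\sum_{j\ne i}K_{ij}x_j\big)\Big).$$

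**Definition 2.1** A *frugal method with memory $k$* is a routine

$$\begin{array}{l}\text{Initialization}\\ \lfloor\; z_0\in\mathcal X^k\\ \text{For } n=0,1,\dots\\ \left\lfloor\begin{array}{l}x_n=(K+A)^{-1}(Bz_n)\\ y_n=Fz_n+F'x_n\\ z_{n+1}=Tz_n+Cx_n,\end{array}\right.\end{array}\tag{2.1}$$

where $K$ is triangular. The real matrices $K,B,F,F',T,C$ may depend on $L$ in any way, but not on $\mathcal X$ or $A$. The method is *convergent* if, for every $\mathcal X$, all maximally monotone $A_i$ for which (1.1) has a solution, and every $z_0$, the sequence $(z_n)$ converges and $(y_n)$ converges to a solution. The least memory of a convergent frugal method is denoted by $\mu(L)$.

Least-squares solves are allowed, since they are linear maps depending only on $L$. A round can always be split, so a method with fewer than $s\le m$ rounds is also a method with $s$ rounds. When $d=N_i=L_i=1$, (2.1) is the usual model of frugal resolvent splitting [8, 9, 12], with free step sizes.

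## 3 A lower bound on the memory

We first identify the equilibria of a convergent method, by an argument of the kind used in [8, 12]. Set

$$\mathcal E=\{(z,x,u)\in\mathbb R^k\times\mathbb R^N\times\mathbb R^N\mid z=Tz+Cx,\ Kx+u=Bz\}.$$

The method is called *reduced* if $(z,x,u)\mapsto(x,u)$ is injective on $\mathcal E$.

**Lemma 3.1** *Consider a convergent frugal method.*

(i) *The image of $\mathcal E$ under $(z,x,u)\mapsto(x,u)$ is $D\times D^\perp$.*

(ii) *If the method is not reduced, there is a reduced convergent method with the same matrix $K$ and smaller memory.*

*Proof.* (i) Take $\mathcal X=\mathbb R$ and $(z,x,u)\in\mathcal E$. For positive definite matrices $H_i$, let $A_i=u_i+H_i(\cdot-x_i)$. Problem (1.1) has a solution because $L$ is injective. The orbit of $z$ is constant, so $y=Fz+F'x$ satisfies

$$L^\top u+\sum_iL_i^\top H_i(L_iy-x_i)=0 .$$

This identity is affine in the $H_i$, hence it holds for all symmetric $H_i$. Since $L_i\neq0$, we obtain $L^\top u=0$ and $x=Ly$.

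Conversely, let $(x,u)\in D\times D^\perp$ and $A=u+(\cdot-x)$. The limit of any orbit yields $(z,x',u')\in\mathcal E$ with $u'-u=x'-x\in D\cap D^\perp=\{0\}$.

(ii) On the subspace $\{z\mid(z,0,0)\in\mathcal E\}$, $T$ is the identity and $B$ vanishes. So does $F$, by the relation $x=Ly$ above. The method therefore passes to the quotient by this subspace, with the same sequences $(x_n)$ and $(y_n)$. We repeat this operation until the method is reduced. □

**Proposition 3.2** *Consider a convergent frugal method with memory $k$ and weights $(\omega_i)$. For all symmetric matrices $H_i\in\mathbb R^{N_i\times N_i}$ such that $\sum_iL_i^\top H_iL_i\preceq0$,*

$$k\ \ge\ d+\frac2\pi\sum_{i=1}^m\operatorname{tr}\arctan(H_i/\omega_i).\tag{3.1}$$

*In particular, $\mu(L)\ge N-d$.*

*Proof.* By Lemma 3.1, we may assume that the method is reduced. There is then a linear map $\Psi\colon\mathbb R^{2N}\to\mathbb R^k$ such that

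$$\mathcal E=\{(\Psi(x,u),x,u)\mid x\in D,\ u\in D^\perp\}.\tag{3.2}$$

Let $P_D$ and $P_{D^\perp}$ be the orthogonal projections. The two maps

$$(z,x,u)\mapsto(z-Tz-Cx,\ Kx+u-Bz),\qquad (z,x,u)\mapsto(z-\Psi(x,u),\ P_{D^\perp}x+P_Du)$$

from $\mathbb R^{k+2N}$ to $\mathbb R^{k+N}$ have the same $N$-dimensional kernel $\mathcal E$. Both are therefore onto, and they differ by left multiplication by a real invertible matrix.

Take $\mathcal X=\mathbb C$. Let $\mathcal A$ be the convex set of complex block-diagonal matrices $A$ with positive definite Hermitian part. Their blocks are maximally monotone, and $0$ solves (1.1). For $A\in\mathcal A$, one iteration is multiplication by $T_A=T+C(K+A)^{-1}B$. Substitute $u=Ax$ in the two maps above and take determinants. Since $\det(K+A)=\det(\Omega+A)$ and $\det(P_{D^\perp}+P_DA)=\det(L^\top AL)/\det(L^\top L)$, we get

$$\det(\Omega+A)\,\det(\mathrm{Id}-T_A)=c\,\det(L^\top AL),\tag{3.3}$$

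where $c\neq0$ is real and independent of $A$. The right-hand side is nonzero, so $1$ is not an eigenvalue of $T_A$. As the powers of $T_A$ converge, the spectrum of $\mathrm{Id}-T_A$ lies in the open right half-plane. The same is true of $\Omega+A$ and $L^\top AL$.

For a matrix $X$ with such a spectrum, let $\varphi(X)$ be the sum of the arguments of its eigenvalues, each taken in $]-\pi/2,\pi/2[$. The function $\varphi$ is continuous and vanishes on real matrices. By (3.3),

$$\varphi(\Omega+A)+\varphi(\mathrm{Id}-T_A)-\varphi(L^\top AL)\in\pi\mathbb Z .$$

This quantity is continuous on $\mathcal A$ and vanishes at $A=\mathrm{Id}$, so it vanishes everywhere. Since $\mathrm{Id}-T_A$ has $k$ eigenvalues,

$$\varphi(\Omega+A)-\varphi(L^\top AL)\le k\pi/2 .\tag{3.4}$$

Let $H=\operatorname{diag}(H_i)$. If $L^\top HL\prec0$, take $A=\varepsilon\,\mathrm{Id}+\imath H$ and let $\varepsilon\downarrow0$. Then $\varphi(L^\top AL)\to-d\pi/2$, and (3.4) gives (3.1). The semidefinite case follows by applying this to $H-\varepsilon\,\mathrm{Id}$.

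Finally, choose $d$ linearly independent rows of $L$. Let $H$ be diagonal, equal to $-tM$ on these rows and to $t$ on the others. If $M$ is large, $L^\top HL\prec0$ for all $t>0$. Letting $t\to+\infty$ in (3.1) yields $k\ge d+(N-2d)$. □

**Remark 3.3**

(i) With one round, $K=\Omega$, and the range of $B$ contains $\Omega D+D^\perp=\mathbb R^N$. A fully parallel method thus needs memory at least $N$.

(ii) If all the $L_i$ are invertible and $s\ge2$, one off-diagonal block of $K$ can be chosen so that $L^\top KL=0$. The fixed points of $v\mapsto v-P_{D^\perp}(K+A)^{-1}v$ in $D^\perp$ are then exactly the vectors $Kx+u$ with $x\in D$ and $u\in Ax\cap D^\perp$. Solutions can thus be encoded with $N-d$ variables, and any larger lower bound must use convergence.

## 4 Methods with memory $N-d$

### 4.1 A sequential extension of the parallel proximal algorithm

The following algorithm replaces the diagonal matrix of weights in PPXA+ by a triangular matrix. Its analysis adapts the nonexpansiveness arguments of [3, 5, 15].

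**Proposition 4.1** *Let $K$ be triangular, $Z=K+K^\top$, $D_0=\ker Z$, and $\lambda\in\,]0,2[$. Suppose that*

$$Z\succeq0,\qquad D_0\subset D,\qquad KD_0\subset D^\perp.\tag{4.1}$$

*Then the routine*

$$\begin{array}{l}\text{Initialization}\\ \lfloor\; v_0\in D_0^\perp\\ \text{For } n=0,1,\dots\\ \left\lfloor\begin{array}{l}x_n=(K+A)^{-1}v_n,\qquad y_n=L^\dagger x_n\\ c_n=(L^\top K^\top L)^\dagger L^\top(Zx_n-v_n)\\ v_{n+1}=v_n+\frac\lambda2Z(Lc_n-x_n)\end{array}\right.\end{array}\tag{4.2}$$

*is a convergent frugal method with memory $N-\dim D_0$.*

*Proof.* The state remains in $D_0^\perp=\operatorname{ran}Z$, which we endow with the norm $|||v|||=\langle v,Z^\dagger v\rangle^{1/2}$.

If $y$ is in the kernel of $L^\top KL$ or of its transpose, then $\langle Ly,ZLy\rangle=0$, so $Ly\in D_0$. Hence, for $w\in D_0^\perp$, the equation

$$L^\top(K^\top Lc-w)=0\tag{4.3}$$

has a solution $c$, and $R_2w=ZLc-w$ does not depend on the solution chosen. The linear map $R_2$ is an isometry, because

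$$|||w|||^2-|||R_2w|||^2=2\langle Lc,\,w-K^\top Lc\rangle=0 .$$

For $v\in D_0^\perp$, set $x=(K+A)^{-1}v$, $u=v-Kx\in Ax$, and $R_1v=Zx-v=K^\top x-u$. With the same notation for $v'$,

$$|||v-v'|||^2-|||R_1v-R_1v'|||^2=2\langle x-x',u-u'\rangle\ge0 .$$

Thus $R_2R_1$ is nonexpansive, and $v_{n+1}=(1-\frac\lambda2)v_n+\frac\lambda2R_2R_1v_n$.

Let $y$ solve (1.1), and take $u\in A(Ly)\cap D^\perp$. Since $K^\top D_0=KD_0\subset D^\perp$, the vector $v=KLy+u$ lies in $D_0^\perp$. It is a fixed point, because $c=y$ solves (4.3) for $w=R_1v$. By the Krasnosel'skiĭ–Mann theorem [4], $(v_n)$ converges to a fixed point.

At any fixed point, $x-Lc\in D_0$. Hence $x\in D$ and

$$u=K^\top(x-Lc)+(K^\top Lc-R_1v)\in D^\perp .$$

By continuity, $(y_n)$ converges to a solution. □

For $K=\Omega$ and $v_n=\Omega t_n$, (4.2) is PPXA+ without inertia, with the same state update as [11, Eq. (4.8)]. Therefore $N-d\le\mu(L)\le N$.

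### 4.2 An exact criterion

**Proposition 4.2** *Let $K$ be triangular. There is a convergent frugal method with matrix $K$ and memory $N-d$ if and only if*

$$K+K^\top\succeq0,\qquad\ker(K+K^\top)=D,\qquad L^\top KL=0.\tag{4.4}$$

*Proof.* Sufficiency is Proposition 4.1. Conversely, consider a convergent method with $k=N-d$. It is reduced, by Lemma 3.1(ii) and Proposition 3.2.

*Normal form.* With $\Psi$ as in (3.2), every $u\in D^\perp$ satisfies $B\Psi(0,u)=u$ and $T\Psi(0,u)=\Psi(0,u)$. As $\dim D^\perp=k$, it follows that $T=\mathrm{Id}$ and that $B$ is an isomorphism onto $D^\perp$. Setting $v=Bz$ and $W=-BC$, the iteration becomes

$$v_{n+1}=v_n-W(K+A)^{-1}v_n,\qquad v_n\in D^\perp .$$

Lemma 3.1(i) says that $\{(x,u)\mid Wx=0,\ Kx+u\in D^\perp\}=D\times D^\perp$. Hence $\ker W=D$, $\operatorname{ran}W=D^\perp$, and $L^\top KL=0$.

*A stability test.* Let $\tau\in\mathbb C\setminus\{0\}$ satisfy $\operatorname{Re}\tau\ge-1/2$. For $\mathcal X=\mathbb C^p$ and $x\in\mathcal X^N$, define $e(x,\tau)\in\mathbb R^m$ by

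$$e_i(x,\tau)=\operatorname{Re}\ x_i^*\big((K+\tau W)x\big)_i .$$

We claim that these $m$ numbers cannot all be negative. Otherwise, set $u=-(K+\tau W)x$ and

$$A_i=\frac{u_ix_i^*-x_iu_i^*}{\|x_i\|^2}+\frac{u_i^*x_i}{\|x_i\|^4}\,x_ix_i^* .$$

This operator is complex linear and maps $x_i$ to $u_i$. It is monotone because $\operatorname{Re}u_i^*x_i>0$. The vector $v_0=(K+A)x=-\tau Wx$ is a nonzero element of $D^\perp$, and its orbit is $v_n=(1+1/\tau)^nv_0$. Since $|1+1/\tau|\ge1$ and $1+1/\tau\ne1$, the orbit diverges, although $0$ solves (1.1). This proves the claim.

*Passing to the sum over the blocks.* Fix $a\ge-1/2$. Let $\mathcal C$ be the set of all finite limits, as $t\to+\infty$, of $e(x(t),a+\imath t)$, where $p$ and the family $x(t)\in(\mathbb C^p)^N$ are arbitrary. Juxtaposing channels adds the vectors $e$, so $\mathcal C$ is a convex cone. By the claim, it contains no vector whose entries are all negative. For $h,\eta\in\mathbb R^N$, the choices $x(t)=h$ and $x(t)=t^{-1/2}(h+\imath\eta)$ show that $\mathcal C$ contains

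$$\big(\langle h_i,((K+aW)h)_i\rangle\big)_i\quad\text{and}\quad\big(\langle\eta_i,(Wh)_i\rangle-\langle h_i,(W\eta)_i\rangle\big)_i .\tag{4.5}$$

Taking $\eta\in D$ and changing signs, we see that $\mathcal C$ contains the linear span of the vectors $(\langle\eta_i,g_i\rangle)_i$, with $\eta\in D$ and $g\in D^\perp$.

This span is the hyperplane of vectors with zero sum. Indeed, it lies in that hyperplane. If $\delta\in\mathbb R^m$ is orthogonal to it, then for every $y$ there is $y'$ such that $\delta_iL_iy=L_iy'$ for all $i$. An injective $L_j$ gives $y'=\delta_jy$, and then $\delta_i=\delta_j$ because $L_i\neq0$.

It follows that every element of $\mathcal C$ has a nonnegative sum, since adding a zero-sum vector makes its entries equal. Applied to the second family in (4.5), this shows that $W$ is symmetric. Applied to the first, it gives $K+K^\top+2aW\succeq0$. Letting $a\to+\infty$, and then taking $a=-1/2$, we obtain $K+K^\top\succeq W\succeq0$. Hence $\ker(K+K^\top)\subset D$. The reverse inclusion follows from $L^\top KL=0$. □

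Condition (4.4) has a geometric form. It asks for a closed, nondegenerate polygon whose sides are matrices and whose skew-symmetric "area" vanishes.

**Definition 4.3** Positive definite matrices $G_1,\dots,G_s\in\mathbb R^{d\times d}$ *close* if there are an integer $q$ and matrices $V_r\in\mathbb R^{q\times d}$ such that

(a) $V_r^\top V_r=G_r$ for every $r$;

(b) $\sum_rV_ry_r=0$ if and only if $y_1=\cdots=y_s$;

(c) $\sum_{r'<r}V_r^\top V_{r'}$ is symmetric.

**Lemma 4.4** *Suppose that all the $L_i$ are injective, and fix rounds and weights. Some triangular $K$ satisfies (4.4) if and only if the matrices $G_r=\sum_{i\in I_r}\omega_iL_i^\top L_i$, $1\le r\le s$, close.*

*Proof.* Group the coordinates by rounds, and let $M_r$ and $\Omega_r$ be the corresponding blocks of $L$ and $\Omega$. A triangular $K$ satisfies $K+K^\top\succeq0$ exactly when there is $U=[U_1\cdots U_s]$ such that

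$$U_r^\top U_r=\Omega_r,\qquad K_{rr'}=2U_r^\top U_{r'}\quad(r'<r).$$

In this case $K+K^\top=2U^\top U$, and the matrices $V_r=U_rM_r$ satisfy (a) and

$$L^\top KL=\Big(\sum_rV_r\Big)^{\!\top}\Big(\sum_rV_r\Big)+\sum_{r'<r}\big(V_r^\top V_{r'}-V_{r'}^\top V_r\big).\tag{4.6}$$

If (4.4) holds, then $\ker U=D$. This gives (b), since each $M_r$ is injective, and (4.6) then gives (c).

Conversely, let $(V_r)$ satisfy (a)–(c). Set $\Pi_r=G_r^{-1}M_r^\top\Omega_r$, so that $M_r\Pi_r$ is the $\Omega_r$-orthogonal projection onto $\operatorname{ran}M_r$. Define

$$Ux=\Big(\sum_rV_r\Pi_rx_r,\ \big(\Omega_r^{1/2}(x_r-M_r\Pi_rx_r)\big)_{1\le r\le s}\Big).$$

Then $U_r^\top U_r=\Omega_r$ and $U_rM_r=(V_r,0)$, while (b) gives $\ker U=D$. By (4.6), the associated $K$ satisfies (4.4). □

## 5 Sharp conditioning thresholds

The obstruction to closing will come from a discrete inequality of isoperimetric type.

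**Lemma 5.1** *Let $s\ge3$, $\alpha=\pi/s$, and $\zeta=e^{2\imath\alpha}$. On the real vector space $\mathcal V=\{v\in\mathbb C^s\mid\sum_rv_r=0\}$, the quadratic form*

$$\Phi(v)=\sum_{r=1}^s\Big(\cos\alpha\,|v_r|^2+\operatorname{Re}(\zeta^{-r}v_r^2)\Big)-2\sin\alpha\sum_{r'<r}\operatorname{Im}(\overline{v_{r'}}\,v_r)$$

*is nonnegative and not identically zero.*

*Proof.* Write $v_r=\sum_{l=1}^{s-1}c_l\zeta^{rl}$. Then

$$\sum_r|v_r|^2=s\sum_{l=1}^{s-1}|c_l|^2,\qquad\sum_r\zeta^{-r}v_r^2=s\sum_{l=2}^{s-1}c_lc_{s+1-l}.$$

Up to a constant independent of $r$, the partial sum $v_1+\cdots+v_{r-1}$ equals $\sum_lc_l\zeta^{rl}/(\zeta^l-1)$. Since $\sum_rv_r=0$ and $\operatorname{Im}(\zeta^{-l}-1)^{-1}=\frac12\cot l\alpha$,

$$\sum_{r'<r}\operatorname{Im}(\overline{v_{r'}}\,v_r)=\frac s2\sum_{l=1}^{s-1}|c_l|^2\cot l\alpha .$$

Set $\beta_l=\cos\alpha-\sin\alpha\cot l\alpha=\sin((l-1)\alpha)/\sin l\alpha$. Then $\beta_1=0$, while $\beta_l>0$ and $\beta_l\beta_{s+1-l}=1$ for $2\le l\le s-1$. Consequently,

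$$\Phi(v)=\frac s2\sum_{l=2}^{s-1}\Big|\beta_l^{1/2}c_l+\beta_l^{-1/2}\,\overline{c_{s+1-l}}\Big|^2 .$$

This is positive when $c_2=1$ and the other coefficients vanish. □

We can now state the main result.

**Proposition 5.2** *Let $3\le s\le m$ and $\kappa\ge1$. Let $\mathcal L_\kappa$ be the class of all families $(L_1,\dots,L_m)$ of injective matrices, of any dimensions, whose condition numbers are at most $\kappa$.*

(i) *Every family in $\mathcal L_\kappa$ admits a convergent frugal method with $s$ rounds and memory $N-d$ if and only if*

$$\kappa<\cot\frac{\pi}{2s}.$$

(ii) *Every family in $\mathcal L_\kappa$ for which the $L_i^\top L_i$ commute admits such a method if and only if $\kappa<s-1$.*

*Proof.* By Proposition 4.2 and Lemma 4.4, we must decide whether rounds and weights can be chosen so that the $G_r$ close. For any rounds, we can choose weights such that $\mathrm{Id}\preceq|I_r|\,\omega_iL_i^\top L_i\preceq\kappa^2\mathrm{Id}$ for $i\in I_r$. Then

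$$\mathrm{Id}\preceq G_r\preceq\kappa^2\,\mathrm{Id}.\tag{5.1}$$

(i) Let $\alpha=\pi/s$ and suppose that $\kappa<\cot(\alpha/2)$. Multiplying all the weights by $4/(1+\kappa^2)$ gives $G_r=2(\mathrm{Id}-Q_r)$, where $Q_r$ is symmetric and

$$\|Q_r\|\le\frac{\kappa^2-1}{\kappa^2+1}<\cos\alpha .$$

Proposition A.1 provides an injective matrix $[X_1\cdots X_s]$ such that $X_r^\top X_r=\mathrm{Id}$ and $X_{r-1}^\top X_r=Q_r$, with indices modulo $s$. Set $V_r=X_r-X_{r-1}$. Then (a) holds, and (b) follows from $\sum_rV_ry_r=\sum_rX_r(y_r-y_{r+1})$. Property (c) holds because

$$\sum_{r'<r}V_r^\top V_{r'}=\sum_rV_r^\top(X_{r-1}-X_0)=\sum_r(Q_r-\mathrm{Id}).$$

For the converse, identify $\mathbb R^2$ with $\mathbb C$. Let $S_r$ be the symmetric $2\times2$ matrix of the quadratic form $v\mapsto\operatorname{Re}(\zeta^{-r}v^2)$. Its eigenvalues are $1$ and $-1$. Define

$$L_i=\bigoplus_\psi\big(\mathrm{Id}-\cos\alpha\,S_{\psi(i)}\big)^{1/2},$$

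where $\psi$ runs over the surjections from $\{1,\dots,m\}$ onto $\{1,\dots,s\}$. Each $L_i$ has condition number $\cot(\alpha/2)$.

Suppose that the $G_r$ close for some weights and some rounds, which we write $I_r=\psi^{-1}(r)$. Keep only the two columns of each $V_r$ which belong to the summand $\psi$. Properties (b) and (c) are preserved, and

$$V_r^\top V_r=w_r(\mathrm{Id}-\cos\alpha\,S_r),\qquad w_r=\sum_{i\in I_r}\omega_i .$$

By (b), the rows of $[V_1\cdots V_s]$, viewed as elements of $\mathbb C^s$, span $\mathcal V$ over $\mathbb R$. Sum $\Phi$ over these rows. The last term of $\Phi$ contributes zero by (c). The other terms contribute

$$\sum_rw_r\operatorname{tr}\big((\cos\alpha\,\mathrm{Id}+S_r)(\mathrm{Id}-\cos\alpha\,S_r)\big)=0 .$$

Thus the nonnegative form $\Phi$ vanishes on a spanning subset of $\mathcal V$, hence on all of $\mathcal V$. This contradicts Lemma 5.1.

(ii) The $G_r$ now have a common orthonormal eigenbasis. They close if and only if their eigenvalues on each basis vector close as $1\times1$ matrices. Indeed, one direction follows by applying the $V_r$ to a basis vector, and the other by taking direct sums. By Proposition A.2, this means that, on each basis vector, the square root of each eigenvalue is smaller than the sum of the other $s-1$ square roots. If $\kappa<s-1$, this follows from (5.1).

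If $\kappa\ge s-1$, index the coordinates of $y$ by the subsets $J$ of $\{1,\dots,m\}$. Let $L_i$ be diagonal, with entry $\kappa$ when $i\in J$ and $1$ otherwise. Given rounds and weights, take for $J$ a round $I_r$ of largest total weight $w_r$. The required inequality fails at this coordinate, since $\kappa\sqrt{w_r}\ge\sum_{r'\ne r}\sqrt{w_{r'}}$. □

## 6 Commuting operators and the worst case

In this section, $m\ge3$, all the $L_i$ are injective, and the $L_i^\top L_i$ commute. This covers invertible periodic convolutions and tight frames. Let $(e_\xi)_{1\le\xi\le d}$ be a common orthonormal eigenbasis, and set

$$\ell_{i\xi}=\|L_ie_\xi\|,\qquad\sigma_{i\xi}=\sqrt{\omega_i}\,\ell_{i\xi},\qquad\rho_\xi(\omega)=\frac{\sum_i\sigma_{i\xi}}{\max_i\sigma_{i\xi}}-1 .$$

The saving over PPXA+ can be bounded on both sides in terms of these ratios.

**Proposition 6.1** *Under the above assumptions,*

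$$\max_\omega\ \#\{\xi\mid\rho_\xi(\omega)>1\}\ \le\ N-\mu(L)\ \le\ \sup_\omega\sum_{\xi=1}^d\min\Big\{1,\frac4\pi\rho_\xi(\omega)\Big\}.\tag{6.1}$$

*Proof.* Regard $f_{i\xi}=L_ie_\xi/\ell_{i\xi}$ as a vector of $\mathbb R^N$ supported in block $i$. These vectors are orthonormal.

Fix $\omega$ and let $\Xi=\{\xi\mid\rho_\xi>1\}$. For $\xi\in\Xi$, Proposition A.2 and Lemma 4.4 give a lower triangular $m\times m$ matrix $K^\xi$, with diagonal $\omega$, which satisfies (4.4) for the scalar family $(\ell_{i\xi})_i$. The matrix

$$K=\Omega+\sum_{\xi\in\Xi}\sum_{j<i}K^\xi_{ij}f_{i\xi}f_{j\xi}^\top$$

is triangular. It is the orthogonal direct sum of the $K^\xi$ and of a restriction of $\Omega$. It therefore satisfies (4.1) with $D_0=\operatorname{span}\{Le_\xi\mid\xi\in\Xi\}$, and Proposition 4.1 gives the first inequality.

Now consider a convergent method with memory $k$ and weights $\omega$. For each $\xi$, let $j$ maximize $\sigma_{j\xi}$, let $\tau_\xi>0$, and set

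$$t_{j\xi}=-\tau_\xi\rho_\xi,\qquad t_{i\xi}=\tau_\xi\,\sigma_{j\xi}/\sigma_{i\xi}\quad(i\ne j).$$

Let $H_i$ have eigenvalue $\omega_it_{i\xi}$ on $f_{i\xi}$ and eigenvalue $t$ on $\ker L_i^\top$. Since $\sum_i\sigma_{i\xi}^2t_{i\xi}=0$, we have $\sum_iL_i^\top H_iL_i=0$. Letting $t\to+\infty$ in (3.1) yields

$$N-k\le\sum_\xi\Big(m-1-\frac2\pi\sum_i\arctan t_{i\xi}\Big)=\sum_\xi\frac2\pi\Big(\arctan(\tau_\xi\rho_\xi)+\sum_{i\ne j}\arctan\frac{\sigma_{i\xi}}{\tau_\xi\sigma_{j\xi}}\Big).$$

The term of index $\xi$ is at most $4\rho_\xi/\pi$ when $\tau_\xi=1$, and it tends to $1$ as $\tau_\xi\to+\infty$. □

**Proposition 6.2** *Let $m\ge3$ and $d\ge m-1$.*

(i) *Every family of injective matrices with commuting $L_i^\top L_i$ satisfies $\mu(L)\le N-(m-1)$.*

(ii) *Let $\theta>0$ and $L_i=\operatorname{diag}(e^{\theta i\xi})_{1\le\xi\le d}$ for $1\le i\le m$. Then*

$$N-\mu(L)\le(m-1)\Big(1+\frac4{\sinh(\theta/2)}\Big).\tag{6.2}$$

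*In particular, if $\theta\ge2\ln(8m)$, then $\mu(L)=N-(m-1)$.*

*Proof.* (i) Let $\Delta$ be the unit simplex of $\mathbb R^m$. Let $\Delta_i$ be the closed set of all $a\in\Delta$ such that

$$\ell_{i\xi}a_i\ge\sum_{j\ne i}\ell_{j\xi}a_j\quad\text{for some }\xi\in\{1,\dots,m-1\}.$$

Note that $a\in\Delta_i$ implies $a_i>0$. Suppose that the $\Delta_i$ cover $\Delta$. Each face of $\Delta$ is then covered by the sets indexed by its vertices, so the Knaster–Kuratowski–Mazurkiewicz lemma [7] gives a point $a$ common to all the $\Delta_i$. All its coordinates are positive. Since $m\ge3$, a given $\xi$ can satisfy the displayed inequality for at most one $i$. This is a contradiction, as there are $m$ indices $i$ and only $m-1$ values of $\xi$.

The complement of $\bigcup_i\Delta_i$ is thus nonempty and relatively open, so it contains a point $a$ with positive coordinates. For $\omega_i=a_i^2$, we have $\rho_\xi>1$ for all $\xi\le m-1$, and (6.1) applies.

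(ii) Fix $\omega$. As functions of a real variable $\xi$, the quantities $\ln\sigma_{i\xi}=\theta i\xi+\frac12\ln\omega_i$ are affine with distinct slopes. Their maximum has at least one and at most $m-1$ breakpoints.

Suppose that $\xi$ is at distance $\delta>0$ from the nearest breakpoint. A single index $j$ is maximal on $[\xi-\delta,\xi+\delta]$, so $\sigma_{i\xi}/\sigma_{j\xi}\le q^{|i-j|}$ with $q=e^{-\theta\delta}$. Hence $\rho_\xi\le2q/(1-q)$. Considering separately $q\le1/4$ and $q>1/4$, we get

$$\min\{1,4\rho_\xi/\pi\}\le4e^{-\theta\delta}.$$

Assign each integer $\xi$ to a nearest breakpoint. At most one integer lies at distance less than $1/2$ from a given breakpoint. On each side, the others lie at distances at least $1/2,3/2,\dots$ Each breakpoint therefore contributes at most

$$1+8\sum_{n\ge0}e^{-\theta(n+1/2)}=1+\frac4{\sinh(\theta/2)}$$

to the sum in (6.1), which proves (6.2). If $\theta\ge2\ln(8m)$, then $\sinh(\theta/2)>4(m-1)$, so the integer $N-\mu(L)$ is smaller than $m$. We conclude with (i). □

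**Remark 6.3** The relative saving can be made small with a condition number that does not grow with $d$. For $\kappa>1$, take $\theta=(\ln\kappa)/(md)$ in (6.2). The matrices then have condition number at most $\kappa$, and

$$\frac{N-\mu(L)}d\le\frac{m-1}d+\frac{8m(m-1)}{\ln\kappa}.$$

## 7 Connections with other splitting algorithms

Two matrices close if and only if they are equal. For $m=2$ and $L_1=L_2=\mathrm{Id}$, this is the equality of the two step sizes found by Ryu [12]. For three matrices, (b) and (c) force $2V_1^\top V_2=G_3-G_1-G_2$. They therefore close if and only if

$$\begin{bmatrix}2G_1&G_3-G_1-G_2\\ G_3-G_1-G_2&2G_2\end{bmatrix}\succ0 .$$

This condition is open. By Proposition 5.2, the memory $N-d$ of the three-operator methods in [8, 12] remains attainable for all condition numbers below $\sqrt3$, and below $2$ in the commuting case.

The restoration problem in [11, Section 7] involves a blur $L_1$, a tight frame with $L_2^\top L_2=\nu\,\mathrm{Id}$, and $L_3=\mathrm{Id}$. Suppose that the blur is invertible, and take $\omega_1<4/\|L_1\|^2$, $\omega_2=1/\nu$, and $\omega_3=1$. Then every $\rho_\xi$ exceeds $1$, so $\mu(L)=N-d$. Algorithm (4.2) with three rounds stores exactly one image less than PPXA+, and no convergent frugal method stores less. As in [1], the two perfectly conditioned terms compensate for the badly conditioned one.

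Finally, our lower bounds use nonsymmetric monotone operators and more than one channel. They make no claim about methods required to converge only for $\mathcal X=\mathbb R$, or only for subdifferentials. In the latter case the answer may differ, since Douglas-Rachford splitting then tolerates unequal step sizes (see [13]).

## Appendix

For $d=1$, the next result follows from the completion theorem for cycles in [2].

**Proposition A.1** *Let $s\ge3$ and let $Q_1,\dots,Q_s$ be symmetric $d\times d$ matrices of norm less than $\cos(\pi/s)$. There is an injective real matrix $[X_1\cdots X_s]$ such that $X_r^\top X_r=\mathrm{Id}$ and $X_{r-1}^\top X_r=Q_r$, with indices modulo $s$.*

*Proof.* Call a tuple $(Q_r)$ *completable* if some real positive semidefinite block matrix has identity diagonal blocks and the block $Q_r$ in position $(r-1,r)$. Completable tuples form a convex set.

First let $Q_r=\cos(\pi/s)\,O_r$, with $O_r$ symmetric and orthogonal. Set $U_0=\mathrm{Id}$ and $U_r=O_1\cdots O_r$. Let $U_s=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition of $U_s$ over $\mathbb C$. For each $\lambda$, the roots of $\eta^s=\overline\lambda$ are the vertices of a regular $s$-gon, which contains the closed disc of radius $\cos(\pi/s)$ centered at $0$. There are thus numbers $p_{\lambda\eta}\ge0$ such that

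$$\sum_\eta p_{\lambda\eta}=1,\qquad\sum_\eta p_{\lambda\eta}\,\eta=\cos(\pi/s).$$

For $0\le r\le s$, let $Y_r$ be obtained by stacking the matrices $\sqrt{p_{\lambda\eta}}\,\eta^rP_\lambda U_r$. Then

$$Y_s=Y_0,\qquad Y_r^*Y_r=\mathrm{Id},\qquad Y_{r-1}^*Y_r=\cos(\pi/s)\,U_{r-1}^\top U_r=Q_r .$$

The real part of the Gram matrix of $[Y_1\cdots Y_s]$ is a completion.

Every symmetric matrix of norm at most $1$ is a convex combination of symmetric orthogonal matrices. By convexity, every symmetric tuple with norms at most $\cos(\pi/s)$ is completable.

For the given tuple, choose $\beta\in\,]0,1[$ such that $(Q_r/\beta)$ has a completion $M$. Then $\beta M+(1-\beta)\mathrm{Id}$ is a positive definite completion of $(Q_r)$. Its square root is the required matrix. □

We also include a proof of the classical scalar polygon inequality, in the form used above.

**Proposition A.2** *Let $s\ge3$ and $\sigma_1,\dots,\sigma_s>0$. The numbers $\sigma_r^2$ close if and only if each $\sigma_r$ is smaller than the sum of the others.*

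*Proof.* Closing means that there are vectors of lengths $\sigma_r$ which sum to zero and span a space of dimension $s-1$. Such vectors are not collinear, so the triangle inequality is strict.

The converse is clear for $s=3$. For $s>3$, let $\Sigma$ and $M$ be the sum and the maximum of $\sigma_1,\dots,\sigma_{s-2}$. By hypothesis, the nonempty open intervals

$$\big]\,|\sigma_{s-1}-\sigma_s|,\ \sigma_{s-1}+\sigma_s\big[\qquad\text{and}\qquad]2M-\Sigma,\ \Sigma[$$

have a common point $\beta$. By induction, there are suitable vectors of lengths $\sigma_1,\dots,\sigma_{s-2},\beta$. Replace the last one by the two other sides of a triangle with sides $\beta,\sigma_{s-1},\sigma_s$, using a new orthogonal direction. The sum is unchanged and the dimension increases by one. □
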